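# How much K + 1 relaxed parameters can accelerate a multisplitting method with matrix-independent weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multisplitting method with one outer and $K$ inner positive relaxed parameters, when the processors share a splitting and perform fixed numbers $s_k\le s$ of inner iterations. Take the Jacobi splitting of symmetric M-matrices with Jacobi spectral radius at most $1-\delta$, where $0<\delta\le1/2$, and weights that do not depend on the individual matrix. For $K\le s$ we prove that the best worst-case rate of convergence has exact order $s\delta+\min\{K^2\delta,K\sqrt\delta\}$. Equal inner parameters attain this order, and no choice of parameters gains more than an absolute constant per unit of work. For scalar weights, the associated preconditioner reduces the worst-case condition number by a factor of at most $(2+\varepsilon)s+C_\varepsilon K^2$, and the constant 2 is sharp. The proofs rest on a Markov inequality for nonnegative combinations of shifted powers.

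*MSC:* 65F10, 65F08, 41A17

*Keywords:* Multisplitting; M-matrix; Relaxed parameters; Lower bound; Markov inequality

## 1. Introduction

Let

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\tag{1.1}$$

be a nonsingular linear system. The multisplitting method of O'Leary and White [1] solves (1.1) by combining the results of $K$ processors with nonnegative weights. For H-matrices, Frommer and Mayer [2] analyzed relaxed versions, Mas et al. [3] allowed several inner iterations, and Yun [4] treated ILU splittings.

Cheng, Huang, Jing and Zhang [5] gave each processor its own parameter $\omega_k$, in addition to an outer parameter $\omega$. Their Theorem 3.1 gives convergence for $0<\omega_k<2/(1+\rho)$ and suitable $\omega$, where $\rho$ is the spectral radius of the absolute value of the Jacobi matrix. In their experiments the processors share one splitting, the inner iteration counts $s_k$ are fixed, and the method serves as a preconditioner. On all four test matrices, equal parameters attain the smallest reported iteration count.

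This raises the question of how much the additional parameters can achieve when they range over all positive numbers. With a common splitting and scalar weights, the method is a polynomial method of degree at most $s=\max s_k$. Plain repetition of the splitting improves the condition number by a factor of order $s$ [6], and the best polynomial improves it by a factor of order $s^2$ [7]. If all $\omega_k=1$, Newman's inequality for Müntz polynomials [8] limits the gain, as $\rho\to1$, to $O(\sum s_k)$. For arbitrary $\omega_k$ we know of no earlier bound below $s^2$. The difficulty is that the local iterations may diverge exponentially while their errors cancel in the weighted sum.

We show that for $K\le s$ the largest gain in this setting has order $s+K^2$. The lower bound on the convergence factor extends to all diagonal weights chosen independently of the matrix. For scalar weights that are not too small, we also determine by how much cancellation allows the bound $2/(1+\rho)$ to be exceeded.

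The closest work on shifted powers $(t-u)^d$ is that of García-Marco and Koiran [9], continued in [10]. They proved linear independence by duality with the Birkhoff interpolation theorem of Atkinson and Sharma [11]. Our Lemma 2.5 uses their duality and their device of splitting the exponents, and makes the argument quantitative. The sign count in Lemma 2.4 follows inductions of Avendaño [12] and of Kalai, Moitra and Valiant [13].

Section 2 contains the algorithm and the auxiliary results. The bounds and matching constructions are proved in Section 3. Section 4 gives three examples, and Section 5 concludes.

## 2. Notation and preliminaries

The letters $c,C$ denote positive absolute constants, which may change from line to line. A subscript, as in $C_\varepsilon$, shows an allowed dependence. We write $\|Q\|_X=\max_X|Q|$ and $\|Q\|=\|Q\|_{[0,2]}$. The Chebyshev polynomial of degree $s$ is $T_s$, and $\rho(\cdot)$ is the spectral radius. Throughout, $0<\rho<1$ and $\delta=1-\rho$.

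Let $A=M-N$ with $M$ nonsingular. Let $E_1,\dots,E_K$ be nonnegative diagonal matrices with sum $I$, and let $\omega,\omega_1,\dots,\omega_K>0$ and $1\le s_k\le s$.

**Algorithm 2.1** ([5, Algorithm 2.3], with a common splitting and fixed counts).

Given $x^{(0)}$, for $i=1,2,\dots$:

1. For each $k$, put $y^{(k,0)}=x^{(i-1)}$ and compute
$$y^{(k,j)}=y^{(k,j-1)}+\omega_kM^{-1}(b-Ay^{(k,j-1)}),\qquad j=1,\dots,s_k.$$
2. Put $x^{(i)}=\omega\sum_kE_ky^{(k,s_k)}+(1-\omega)x^{(i-1)}$.

The iteration matrix $H$ and the preconditioner $P$ satisfy

$$H=I-PA=(1-\omega)I+\omega\sum_{k=1}^KE_k(I-\omega_kM^{-1}A)^{s_k}.\tag{2.1}$$

The *work* of one outer iteration is $w=\sum_ks_k$.

**Definition 2.1.** Let $\mathcal A_\rho$ be the set of symmetric M-matrices, of all orders, with unit diagonal and $\rho(I-A)\le\rho$. A *scheme* is a choice of $\omega,\omega_k,s_k$ together with weights $E_1,\dots,E_K$ for each order $n$. It may depend on $\rho$, but not on the individual matrix. With the Jacobi splitting $M=I$, its *factor* and *rate* are

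$$r=\sup_{A\in\mathcal A_\rho}\rho(H),\qquad R=-\log r.$$

The weights are *scalar* if $E_k=\gamma_kI$, with $\gamma_k$ independent of $n$.

**Remark 2.1.** These matrices and splittings satisfy the matrix hypotheses of [5, Theorem 3.1]. A lower bound for $r$ therefore limits every estimate valid under those hypotheses. The two-stage Algorithm 2.4 of [5] also contains Algorithm 2.1, through the outer splitting $A=A-0$.

Let $\mathcal F(K,s)$ be the set of polynomials

$$F(x)=\sum_{k=1}^Kc_k\bigl[1-(1-\tau_kx)^{s_k}\bigr],\qquad c_k\ge0,\quad\tau_k>0,\quad1\le s_k\le s.\tag{2.2}$$

For scalar weights we have $PA=f(M^{-1}A)$, where

$$f(\lambda)=\omega\sum_k\gamma_k\bigl[1-(1-\omega_k\lambda)^{s_k}\bigr].$$

We normalize by $F(x)=f((1+\rho)x/2)$. Then $F\in\mathcal F(K,s)$, and $[1-\rho,1+\rho]$ becomes $[a,2]$, with

$$c_k=\omega\gamma_k,\qquad\tau_k=\frac{1+\rho}{2}\,\omega_k,\qquad a=\frac{2\delta}{1+\rho}\in[\delta,2\delta].\tag{2.3}$$

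The first two lemmas are classical.

**Lemma 2.1.** *Let $Q$ be a real polynomial of degree at most $s$.*

(1) (Budan–Fourier) *For $u\ge0$, the coefficients of $Q(t+u)$ have no more sign changes than those of $Q(t)$, zeros being ignored.*

(2) (Markov) $\|Q'\|\le s^2\|Q\|$.

(3) (Chebyshev) *If $Q(0)=1$, then $\|Q\|_{[1-\rho,1+\rho]}\ge1/T_s(1/\rho)$.*

**Lemma 2.2** (two-constants theorem). *Let $B,h>0$ and $Y\ge0$. Suppose a polynomial $v$ satisfies $|v|\le B$ on $[x_0,x_0+h]$ and $|v|\le Be^Y$ on the disc $|z-x_0|\le h$. Then, on this disc,*

$$|v(z)|\le B\exp\Bigl(\frac{4Y}{\pi}\arctan\sqrt{|z-x_0|/h}\Bigr).$$

**Proof.** Put $z=x_0-h\zeta^2$, with $\zeta$ in the right half of the unit disc. The diameter is mapped onto the segment. The harmonic measure of the semicircle at $\zeta$ is

$$\frac2\pi\arctan\frac{2\operatorname{Re}\zeta}{1-|\zeta|^2}\le\frac4\pi\arctan|\zeta|.$$

Apply the maximum principle to $\log|v|$. □

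**Lemma 2.3.** *For every scheme there are scalar weights such that, with the same $\omega,\omega_k,s_k$, we have $r\ge\|1-F\|_{[a,2]}$. If the scheme has scalar weights, equality holds with those weights.*

**Proof.** For each $n$, the vectors $((E_1)_{ii},\dots,(E_K)_{ii})$, $1\le i\le n$, lie in a fixed compact simplex. Hence, along a subsequence of orders, there are indices $i_n\ne j_n$ whose vectors have a common limit $(\gamma_1,\dots,\gamma_K)$.

Fix $\mu\in[0,\rho]$. Let $A\in\mathcal A_\rho$ differ from $I$ only by the entries $-\mu$ at $(i_n,j_n)$ and $(j_n,i_n)$. Then $H$ has a $2\times2$ direct summand whose eigenvalues tend to $1-f(1\pm\mu)$. This proves the inequality. For scalar weights, the reverse inequality follows from $H=I-f(A)$. □

The remaining two lemmas concern a polynomial

$$G(t)=\sum_{k=1}^Ka_k(t-u_k)^{d_k}=\sum_{j\ge0}b_jt^j,\qquad a_k\ge0,\quad0\le u_k\le1,\tag{2.4}$$

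with arbitrary integers $d_k\ge0$.

**Lemma 2.4.** *For $0<\eta\le1$ and all $j\ge0$,*

$$|b_j|\le(71/\eta)^{2K}e^{\eta j}\|G\|_{[-1,0]}.$$

**Proof.** Order the terms so that $u_1\ge\dots\ge u_K$, and put $Q(t)=G(-t)$. Define

$$Q_1(t)=a_1(-t)^{d_1},\qquad Q_{k+1}(t)=Q_k(t+u_k-u_{k+1})+a_{k+1}(-t)^{d_{k+1}}.$$

Then $Q(t)=Q_K(t+u_K)$. By Lemma 2.1(1) the shifts do not increase the number of sign changes, and each added monomial increases it by at most two. So the coefficients $(-1)^ib_i$ of $Q$ have at most $m=2K$ sign changes.

Choose distinct $\theta_1,\dots,\theta_m\in\{\frac12,\frac32,\dots\}$, one at each sign change and the rest beyond $\deg Q$. Fix $j$, and put

$$q=e^{-1/(j+m)},\qquad V(y)=\prod_{l=1}^m(y-q^{\theta_l})=\sum_{l=0}^mv_ly^l.$$

The nonzero numbers $(-1)^ib_iV(q^i)$ have a common sign, and $\sum|v_l|\le2^m$. Therefore

$$|b_jV(q^j)|\le\Bigl|\sum_i(-1)^ib_iV(q^i)\Bigr|=\Bigl|\sum_lv_lQ(q^l)\Bigr|\le2^m\|G\|_{[-1,0]}.$$

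Number the $\theta_l$ by increasing distance from $j$. Then $|\theta_l-j|\ge l/4$, and

$$|q^j-q^{\theta_l}|\ge e^{-1}(1-q^{l/4})\ge\frac{l}{13(j+m)}.$$

Thus $|b_j|\le26^m\frac{(j+m)^m}{m!}\|G\|_{[-1,0]}$. Finally, $(j+m)^m/m!\le\eta^{-m}e^{\eta(j+m)}$ and $26e<71$. □

**Lemma 2.5.** *The constant terms in (2.4) satisfy*

$$\sum_{k:\,d_k=0}a_k\le\sum_{j=0}^{4K}6^j|b_j|.$$

**Proof.** By continuity we may assume that the $u_k$ are distinct and positive. Let $\nu(j)=\#\{k:d_k\le j\}$, and choose an integer $d\ge0$ maximizing $4\nu(d)-d$. Then

$$d\le4\nu(d),\qquad\nu(j)-\nu(d)\le(j-d)/4\quad(j\ge d).\tag{2.5}$$

Put $m=K-\nu(d)$ and $J=d+2m\le4K$. We construct a linear functional $\ell$ that annihilates the $m$ terms with $d_k>d$ and is nonnegative on the others.

Let $\ell(t^j)=\beta_j$, with $\beta_j=0$ for $j>J$, and put $p_j(u)=\ell((t-u)^j)/j!$. Then $p_j'=-p_{j-1}$ and $p_j(0)=\beta_j/j!$. Impose the $2m$ linear conditions

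$$p_{d_k}(u_k)=p_{d_k}'(u_k)=0\qquad(d_k>d).\tag{2.6}$$

*Step 1. If (2.6) holds, $j>d$ and $p_j\not\equiv0$, then $p_j$ has at least $(j-d)/2$ zeros in $[0,1]$.*

Zeros are counted with multiplicity. Fix $S>\max\{J,j,d_1,\dots,d_K\}$. The polynomials $p_j,\dots,p_S$ are nonzero. Let $Z_i$ be the number of zeros of $p_i$ in $[0,1]$.

For each $k$ with $d_k\ge j$, let $i_k\in[d_k,S]$ be the largest index $i\le S$ for which $u_k$ is a multiple zero of $p_i$. Let $m_i$ be the number of these $k$ with $i_k=i$. Since $p_S$ vanishes to order at least $S-J$ at $0$,

$$Z_S\ge S-J+2m_S.$$

If $i_k=i<S$, then $p_{i+1}(u_k)\ne0$, by maximality of $i_k$. At each zero of $p_{i+1}$, differentiation lowers the multiplicity by one. Strictly between consecutive zeros of $p_{i+1}$, the polynomial $p_i$ has an odd number of zeros. A gap containing $g$ of the points $u_k$ with $i_k=i$ therefore contains at least $2g+1$ zeros of $p_i$. Each such point outside the gaps contributes at least two. Hence

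$$Z_i\ge Z_{i+1}-1+2m_i\qquad(j\le i<S).$$

Summing these inequalities and using (2.5), we get

$$Z_j\ge j-J+2\#\{k:d_k\ge j\}\ge j-d-2\bigl(\nu(j)-\nu(d)\bigr)\ge(j-d)/2.$$

*Step 2. Construction of $\ell$.*

Given $\beta_0,\dots,\beta_d$, the conditions (2.6) form a square system for $\beta_{d+1},\dots,\beta_J$. Suppose it had a nonzero solution with $\beta_0=\dots=\beta_d=0$. For the least $j$ with $\beta_j\ne0$, the polynomial $p_j$ would be a nonzero constant, contrary to Step 1. So the system is nonsingular.

We solve it with $\beta_j=2^j$ for $j\le d$. On polynomials of degree at most $d$, the functional $\ell$ is then evaluation at $t=2$. Consequently

$$\sum_{j=0}^J\beta_jb_j=\ell(G)=\sum_{d_k\le d}a_k(2-u_k)^{d_k}\ge\sum_{d_k=0}a_k.\tag{2.7}$$

*Step 3. The size of $\beta_j$.*

No $p_j$ vanishes identically, because $p_0=1$. Put $\mu_i=\|p_{d+i}\|_{[0,1]}$, so that $\mu_0=2^d/d!$. For $i\ge1$, the polynomial $p_{d+i}$ has at least $z=\lceil i/2\rceil$ zeros in $[0,1]$. The remainder formula for Hermite interpolation gives $\mu_i\le\mu_{i-z}/z!$. It follows by induction that $\mu_i\le4^i\mu_0/i!$, since

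$$\frac{4^{i-z}}{(i-z)!\,z!}=\frac{4^{\lfloor i/2\rfloor}}{i!}\binom iz\le\frac{4^i}{i!}.$$

For $j>d$ we obtain

$$|\beta_j|\le j!\,\mu_{j-d}\le\binom jd2^d4^{j-d}\le6^j.$$

Together with (2.7), this proves the lemma. □

## 3. Limits of the method with K + 1 relaxed parameters

We first show that the terms of (2.4) can cancel only to a limited extent. This yields a Markov inequality, which we then apply to Algorithm 2.1.

**Theorem 3.1.** *For $G$ as in (2.4), $0<\eta\le1$ and every $k$,*

$$a_k\le(71/\eta)^{6K}e^{2\eta d_k}\|G\|_{[-1,0]}.$$

**Proof.** Put $d=d_k$. The polynomial $G^{(d)}/d!$ again has the form (2.4), and one of its constant terms is $a_k$. Its coefficient of $t^j$ is $\binom{d+j}{j}b_{d+j}$, and $\binom{d+j}{j}\le\eta^{-j}e^{\eta(d+j)}$. Apply Lemma 2.5 to $G^{(d)}/d!$ and Lemma 2.4 to $G$. This gives

$$a_k\le(71/\eta)^{2K}e^{2\eta d}\|G\|_{[-1,0]}\sum_{j=0}^{4K}(6e^2/\eta)^j.$$

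The sum is at most $2(45/\eta)^{4K}\le(71/\eta)^{4K}$. □

**Theorem 3.2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $K,s$ and all $F\in\mathcal F(K,s)$,*

$$|F(x)|\le\bigl((1+\varepsilon)s+C_\varepsilon K^2\bigr)\,x\,\|F\|,\qquad0\le x\le2.\tag{3.1}$$

*Moreover, for complex $z$ with $|z|\le1/20$,*

$$|F(z)|\le\|F\|\exp\bigl(C(1+s|z|+K\sqrt{|z|})\bigr).\tag{3.2}$$

**Proof.** Assume $\|F\|=1$. Put $\sigma_k=c_ks_k\tau_k$ and $\sigma=\sum\sigma_k=F'(0)$, so that

$$F'(x)=\sum_k\sigma_k(1-\tau_kx)^{s_k-1}.$$

*Step 1. Individual terms.* By Lemma 2.1(2), $\sigma\le\|F'\|\le s^2$. The terms of $F'$ with $\tau_k<1$ have total modulus at most $\sigma$ on $[0,2]$. In the variable $t=1-x$, the other terms add up to

$$G(t)=\sum_{\tau_k\ge1}\sigma_k\tau_k^{s_k-1}(t-u_k)^{s_k-1},\qquad u_k=1-1/\tau_k\in[0,1).$$

Thus $\|G\|_{[-1,0]}\le2s^2$, and Theorem 3.1 gives

$$\sigma_k\tau_k^{s_k-1}\le2s^2(71/\eta)^{6K}e^{2\eta(s_k-1)}\qquad(\tau_k\ge1,\ 0<\eta\le1).\tag{3.3}$$

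*Step 2. The terms with large $\tau_k$.* Fix $0<\eta\le1/5$. Write $F=F_1+F_2$, where $F_1$ contains the terms of (2.2) with $\tau_k\le e^{4\eta}$. Put

$$L=\log\bigl(2Ks^2(71/\eta)^{6K}\bigr)\ge2,\qquad U=L^2/\eta.$$

If $\tau_k>e^{4\eta}$ and $|z|\le\eta$, then

$$|1-\tau_kz|\le\tau_k(e^{-4\eta}+\eta)\le\tau_ke^{-2\eta}.$$

By (3.3), $|F_2'|\le e^L$ on $|z|\le\eta$. The polynomial $v(z)=F_2(z)/z$ obeys the same bound there.

For $0\le x\le\eta$, the terms of $F_1$ have $\tau_kx\le1$, so $0\le F_1(x)\le F_1'(0)x$. Hence

$$|v(x)|\le\sigma+1/x\le B:=\sigma+U\qquad(1/U\le x\le\eta).$$

Note that $B\ge1$ and $1/U\le\eta/4$. Lemma 2.2 with $x_0=1/U$, $h=\eta/2$ and $Y=L$ gives

$$|v(z)|\le Be^{2\sqrt{U|z-x_0|}}\le Be^{2+2\sqrt{U|z|}},\qquad|z|\le\eta/4.\tag{3.4}$$

In particular, $|v|\le e^4B$ on $|z|\le1/U$. Schwarz's lemma, applied to $v-v(0)$, yields

$$|F_2(x)-F_2'(0)x|\le110\,BUx^2,\qquad0\le x\le1/U.\tag{3.5}$$

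*Step 3. The slope at zero.* Let $\theta=e^{4\eta}s+220U/\eta^3$. Since $L\le C_\eta(K+\log s)$ and $\log^2s=o(s)$,

$$\theta\le(e^{4\eta}+\eta)s+C_\eta K^2.\tag{3.6}$$

Every term of $F_1$ has $s_k\tau_k\le\theta$. For such a term and $0\le x\le\eta$, concavity gives

$$1-(1-\tau_kx)^{s_k}\ge1-e^{-s_k\tau_kx}\ge s_k\tau_k\frac{1-e^{-\theta x}}{\theta}.$$

Also $F_2'(0)\ge0$ and $x\ge(1-e^{-\theta x})/\theta$. Take $x=1/(\eta\theta)\le1/U$, and use (3.5) and $e^{-1/\eta}\le\eta/2$. We find

$$1\ge F(x)\ge\frac{\sigma(1-\eta/2)}{\theta}-\frac{\eta(\sigma+U)}{2\theta}.$$

As $U\le\theta$, this gives $\sigma\le(1+2\eta)\theta$, and so $B\le3\theta$.

*Step 4. Conclusion.* For $0\le x\le1/\theta$, inequality (3.5) shows that

$$|F(x)|\le(\sigma+\eta^3B/2)x\le(1+3\eta)\theta x.$$

For $1/\theta\le x\le2$, the final bound follows from $\|F\|=1$. With (3.6) and sufficiently small $\eta$, this proves (3.1).

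For (3.2), take $\eta=1/5$. Then $|F_1(z)|\le\sigma|z|e^{3s|z|}$. Combining this with (3.4), we have for $|z|\le1/20$

$$|F(z)|\le C\theta|z|\,e^{3s|z|+2\sqrt{\theta|z|}}\le Ce^{3s|z|+3\sqrt{\theta|z|}}.$$

By (3.6), $\sqrt{\theta|z|}\le C(1+s|z|+K\sqrt{|z|})$, and (3.2) follows. □

**Theorem 3.3.** *Let $1/2\le\rho<1$ and*

$$\Phi=s\delta+\min\{K^2\delta,\ K\sqrt\delta\}.$$

(i) *Every scheme has $R\le C\Phi$, that is, $r\ge e^{-C\Phi}$.*

(ii) *If $K\le s$, some scheme with scalar weights and $\omega_1=\dots=\omega_K$ has $R\ge c\Phi$.*

**Proof.** (i) By Lemma 2.3 we may assume that the weights are scalar and that $r=\|1-F\|_{[a,2]}<1$. Let $\Lambda=2s+C_1K^2$ be the coefficient in (3.1) for $\varepsilon=1$, with $C_1\ge1$.

*Case 1: $\Lambda a\le1/4$.* By (3.1), $|F|\le\|F\|/4$ on $[0,a]$. Hence

$$\|F\|=\|F\|_{[a,2]}\le2.\tag{3.7}$$

Therefore $1-r\le F(a)\le2\Lambda a\le1/2$, and $R\le4\Lambda a$. Here $K^2\delta\le1$, so $\Phi=(s+K^2)\delta$ and $R\le C\Phi$.

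*Case 2: $a>1/60$.* Lemma 2.1(3) gives $r\ge1/T_s(2)\ge4^{-s}$. Since $\delta>1/120$, we have $R\le Cs\delta$.

*Case 3: $\Lambda a>1/4$ and $a\le1/60$.* In this case $\Phi\ge c$. Put $W=\|1-F\|\ge1$, so that $\|F\|\le2W$. By (3.2),

$$|1-F(z)|\le We^{Y_0}\quad(|z-a|\le2a),\qquad Y_0=C(1+s\delta+K\sqrt\delta).$$

Since $r<1$, the maximum $W$ is attained at a point of $[0,a]$. At that point apply Lemma 2.2 to $1-F$, with $x_0=a$, $h=2a$, $B=r$ and $Y=Y_0+\log(W/r)$. As $\frac4\pi\arctan(2^{-1/2})<\frac45$, we obtain

$$\log(W/r)\le\tfrac45\bigl(Y_0+\log(W/r)\bigr).$$

Thus $R\le\log(W/r)\le4Y_0\le C(1+\Phi)\le C\Phi$.

(ii) The choice $\omega=\omega_k=1$, $s_k=s$ gives $r=\rho^s$, so $R\ge s\delta$.

For the other term of $\Phi$ we realize the Chebyshev polynomial. Since $(1-\lambda)/\rho=1+(\delta/\rho)(1-\lambda/\delta)$, Taylor's formula gives

$$\frac{T_K((1-\lambda)/\rho)}{T_K(1/\rho)}=\sum_{k=0}^Kc_k(1-\lambda/\delta)^k,\qquad c_k=\frac{T_K^{(k)}(1)(\delta/\rho)^k}{k!\,T_K(1/\rho)}>0.$$

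Setting $\lambda=0$ shows that $\sum c_k=1$. Take $s_k=k$, $\omega_k=1/\delta$, $\omega=1-c_0$ and $\gamma_k=c_k/\omega$. Then $r=1/T_K(1/\rho)$. Since $\cosh\sqrt\delta\le1/\rho$,

$$R\ge\log\cosh(K\sqrt\delta)\ge c\min\{K^2\delta,K\sqrt\delta\}.$$

The better of these two schemes proves (ii). □

We turn to the preconditioner $P$ with scalar weights. If the spectrum of $M^{-1}A$ is known only to lie in $[1-\rho,1+\rho]$, the worst-case ratios of extreme eigenvalue moduli of $M^{-1}A$ and $PA$ are

$$\kappa_0=\frac{1+\rho}{1-\rho}=\frac2a,\qquad\kappa=\frac{\max_{[a,2]}|F|}{\min_{[a,2]}|F|}.$$

Any positive spectral interval reduces to this form by scaling $M$.

**Theorem 3.4.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $\rho\in(0,1)$, all positive parameters and all scalar weights,*

$$\kappa_0/\kappa\le(2+\varepsilon)s+C_\varepsilon K^2.$$

*For even $s$, the choice $\omega_k=1$, $s_k=s$ gives $\kappa_0/\kappa\to2s$ as $\rho\to1$. Hence the constant $2$ cannot be lowered.*

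**Proof.** Let $\Lambda$ be the coefficient in (3.1), with $\varepsilon/2$ in place of $\varepsilon$. It suffices to prove that $\kappa\ge1/(\Lambda a)$. This is trivial if $\Lambda a\ge1$. Otherwise (3.1) gives $\|F\|_{[a,2]}=\|F\|$ and $|F(a)|\le\Lambda a\|F\|$, as required.

For the stated choice, $f(\lambda)=\omega(1-(1-\lambda)^s)$. Therefore

$$\kappa_0/\kappa=(1+\rho)\frac{1-\rho^s}{1-\rho}\to2s.\qquad\square$$

Thus, when $K=o(\sqrt s)$, the largest gain as $\rho\to1$ is $(2+o(1))s$, and it is reached with no inner relaxation.

**Corollary 3.5.** *For $1/2\le\rho<1$, every scheme with work $w$ has $r\ge\rho^{Cw}$. For scalar weights and any $\rho\in(0,1)$, we have $\kappa_0/\kappa\le Cw$.*

**Proof.** Put $h=\lfloor\sqrt w\rfloor$. At most $h$ of the $s_k$ exceed $h$. The other terms of (2.2) lie in the $h$-dimensional space of polynomials of degree at most $h$ that vanish at zero. By Carathéodory's theorem for cones, their sum is a nonnegative combination of at most $h$ of them. Hence $F\in\mathcal F(2h,w)$, and $(2h)^2\le4w$. Now use Lemma 2.3, Theorems 3.3(i) and 3.4, and $\delta\le-\log\rho$. □

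For comparison, $w$ unrelaxed steps on one processor give the factor $\rho^w$.

Finally we consider the bound $\omega_k<2/(1+\rho)$ of [5]. A processor with negligible weight can use any parameter, so a lower bound on its weight is needed.

**Theorem 3.6.** *Let $2\le K\le s/2$ and $\Delta=(K/s)\log(s/K)$, and consider schemes with scalar weights.*

(i) *Suppose $(s+K^2)\delta\le c$ and $r<1$. Then every $k$ with $s_k\ge s/2$ and $\omega\gamma_k\ge2^{-K}$ satisfies*

$$\omega_k\le\frac2{1+\rho}(1+C\Delta).$$

(ii) *For every $\rho\in(0,1)$ there is a scheme with $r<1$ and $\omega=1$ in which every $k$ has $s_k\ge s/2$, $\gamma_k\ge2^{-K}$ and*

$$\omega_k\ge\frac2{1+\rho}(1+\Delta/8).$$

**Proof.** (i) For small $c$, Case 1 in the proof of Theorem 3.3 applies, so (3.7) holds. We may assume $\tau_k\ge1$. Apply (3.3) to $F/\|F\|$ with $\eta=K/s$. This gives

$$\tau_k^{s_k}\le2^K\cdot4s^2(71s/K)^{6K}e^{2K}\le(s/K)^{CK},$$

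where we used $s/K\ge2$ and $s\le(s/K)^{2K}$. Hence $\log\tau_k\le C\Delta$. Since $\Delta\le1/e$, the assertion follows from (2.3).

(ii) Put $m=K-1$ and $\xi=\frac m{4s}\log\frac sm\ge\Delta/8$. Choose

$$\tau_k=1+\xi,\qquad s_k=s-K+k,\qquad\gamma_k=2^{-m}\binom m{k-1}.$$

With $y=1-(1+\xi)x$, we have

$$1-F(x)=y^{s-m}\Bigl(\frac{1+y}{2}\Bigr)^m.$$

For $x\in[a,2]$ we have $-1-2\xi\le y<1$. If $y\ge-1$, the modulus is less than one. If $y<-1$, it is at most

$$e^{2\xi s}\xi^m=\Bigl(\frac{\log(s/m)}{4\sqrt{s/m}}\Bigr)^m<1.$$

Lemma 2.3 gives $r<1$. □

## 4. Examples

The first two examples carry the lower bounds to a model problem and to the splitting used in the experiments of [5]. The third shows that the hypothesis on the weights is necessary.

**Example 4.1.** Let $A$ be the five-point Dirichlet Laplacian on an $m\times m$ grid, with $M=\operatorname{diag}(A)$ and $s\le(m+1)/(2\pi)$. Let the parameters and scalar weights be tuned to this matrix in any way.

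The eigenvalues of $M^{-1}A$ include $\lambda_j=1-\cos\varphi_j$, where $\varphi_j=j\pi/(m+1)$ and $1\le j\le m$. Every $\varphi\in[0,\pi]$ lies within $\pi/(m+1)$ of some $\varphi_j$. Bernstein's inequality for the trigonometric polynomial $f(1-\cos\varphi)$ therefore gives $\max_j|f(\lambda_j)|\ge\|f\|/2$.

Now apply (3.1) to $f\in\mathcal F(K,s)$ at $\lambda_1\le\pi^2/(2(m+1)^2)$. The ratio of the extreme eigenvalue moduli of $PA$ is at least

$$\frac{(m+1)^2}{\pi^2\bigl((1+\varepsilon)s+C_\varepsilon K^2\bigr)}.$$

**Example 4.2.** For $0<\mu\le\rho$ and $g=\mu/\sqrt2$, the matrix

$$A=\begin{pmatrix}1&-g&-g\\-g&1&0\\-g&0&1\end{pmatrix}$$

belongs to $\mathcal A_\rho$. Its ILU(0) factorization $M=LU$ differs from $A$ by the entries $g^2$ at $(2,3)$ and $(3,2)$. The eigenvalues of $M^{-1}A$ are $1$ and $1\pm\mu^2/(2-\mu^2)$.

Repeat the proof of Lemma 2.3 with three indices in place of two. This gives its lower bound for the ILU(0) splitting, with $\rho$ replaced by $\rho'=\rho^2/(2-\rho^2)$. We have $1-\rho'\le4\delta$, and $\rho'\ge1/2$ when $\rho^2\ge2/3$. For such $\rho$, the bounds $r\ge e^{-C\Phi}$ and $r\ge\rho^{Cw}$ therefore also hold when all processors use ILU(0).

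**Example 4.3.** Let $A\in\mathcal A_\rho$ have a red–black ordering, and let $E_1,E_2$ be the projections onto the red and black unknowns. For $\alpha>0$, take $M=I$, $s_1=1$, $s_2=2$ and

$$\omega=\frac{(1+\alpha)^2}4,\qquad\omega_1=\frac{4\alpha}{(1+\alpha)^2},\qquad\omega_2=\frac{2\alpha}{1+\alpha}.$$

With $B=I-A$, formula (2.1) becomes

$$H=E_1\bigl[(1-\alpha)I+\alpha B\bigr]+E_2\bigl[(1-\alpha)I+\alpha B\bigl((1-\alpha)I+\alpha B\bigr)\bigr].$$

This is the red–black SOR matrix with parameter $\alpha$. For $\alpha=2/(1+\sqrt{1-\rho^2})$, Young's theorem [14] gives $\rho(H)=\alpha-1$. The rate has order $\sqrt\delta$, although $w=3$. So Theorem 3.3(i) does not extend to weights adapted to the graph of the matrix.

## 5. Conclusion

For the Jacobi splitting, fixed inner iteration counts and matrix-independent weights, we have determined the best worst-case rate of the method with $K+1$ relaxed parameters up to absolute constants, for $K\le s$ and $\rho\ge1/2$. Two parameters already attain this order. As $\rho\to1$, a gain of larger order than $s$ requires $K/\sqrt s\to\infty$, and the Chebyshev gain $s^2$ requires work of order at least $s^2$ per outer iteration.

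The constants have not been optimized. Our bounds do not cover counts $s(k,i)$ that vary with the outer iteration, or the gains that different splittings may give on a particular matrix.
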